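# Multiple fractional knapsack with penalties: a PTAS for non-decreasing profits and, under Gap-ETH, no EPTAS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kovalev (4OR 20:209–216, 2022) considers the Fractional Knapsack Problem with Penalties, in which a part of an item may be packed at the cost of a penalty. He shows that a single item can make approximation NP-hard, and he gives a fully polynomial scheme for non-negative non-decreasing profits. This paper treats the problem with any number of individually listed knapsacks of arbitrary capacities, where an item can be cut into many parts and each part is penalized. A deterministic polynomial-time approximation scheme (PTAS) is presented for all non-negative non-decreasing profit functions that can be evaluated and inverted in polynomial time. Positive non-decreasing non-linear weights are allowed under a similar assumption, so the scheme applies to the multiple non-linear separable knapsack problem. If weights are linear and fractions are restricted to grids, then an arbitrary class of polynomially computable penalties admits a PTAS exactly when it admits one for a single item and a single knapsack. Under the Gap Exponential Time Hypothesis, the exponent in the running time cannot be $o(1/\varepsilon)$. Hence, unlike the classical multiple knapsack problem, the problem then has no efficient PTAS.

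**Keywords** Multiple knapsack problem · Item splitting · Non-linear knapsack · Computational complexity · Polynomial-time approximation scheme

**Mathematics Subject Classification** 90C27 · 90C26 · 68W25

## 1 Introduction

Malaguti et al. (2019) and Kovalev (2022) study the Fractional Knapsack Problem with Penalties (FKPP). It is the case $m=1$ of the following problem, denoted as MFKPP. A set $N=\{1,\dots,n\}$ of items and $m$ knapsacks with capacities $W_1\ge\dots\ge W_m>0$ are given. Item $j$ has a weight $w_j>0$ and a profit $p_j>0$. A fraction $x$ of this item, placed in one knapsack, occupies space $G_j(x)=w_jx$ and earns

$$F_j(x)=p_jx-f_j(x),$$

where the penalty $f_j$ is non-negative, possibly discontinuous, and $f_j(0)=f_j(1)=0$. Let $x_{ij}$ be the fraction of item $j$ in knapsack $i$. The problem is

$$\max_x\ \sum_{i=1}^m\sum_{j\in N}F_j(x_{ij}),\ \text{ subject to}$$

$$\sum_{j\in N}G_j(x_{ij})\le W_i,\ \ i=1,\dots,m,\qquad \sum_{i=1}^m x_{ij}\le 1,\ \ j\in N,\qquad x\ge 0 .$$

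With arbitrary non-negative non-decreasing functions $F_j$ and $G_j$, this is the multiple non-linear separable knapsack problem of Mencarelli et al. (2016) and D'Ambrosio et al. (2018), up to a scaling of the variables. The main result is proved in this generality, under the following condition.

**Assumption A** The functions $F_j$ and $G_j$ are non-decreasing on $[0,1]$, $F_j(0)=G_j(0)=0$, and $G_j(x)>0$ for $x>0$. Their values at rational points are rational and computable in polynomial time. The numbers $\min\{x\mid F_j(x)\ge D\}$, for rational $0<D\le F_j(1)$, and $\max\{x\mid G_j(x)\le W_1\}$ exist, are rational and are computable in polynomial time.

Kovalev (2022) likewise assumes that the profit functions can be inverted. Assumption A admits explicit step functions, fixed charges, minimum part sizes and setup weights. It also admits integer variables. Indeed, if only multiples of $1/n_j$ are allowed for item $j$, one can use $F_j(\lfloor n_jx\rfloor/n_j)$ and $G_j(\lceil n_jx\rceil/n_j)$ and invert them by bisection.

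Let $F^*$ be the optimal value and $|I|$ the input length. Unless stated otherwise, the input lists all $m$ capacities. A *Polynomial-Time Approximation Scheme (PTAS)* finds, for each fixed $\varepsilon\in(0,1)$, a feasible solution of value at least $(1-\varepsilon)F^*$ in time polynomial in $|I|$. It is *efficient (EPTAS)* if its running time is $g(\varepsilon)|I|^{O(1)}$ for some function $g$, and *fully polynomial (FPTAS)* if $g$ is a polynomial in $1/\varepsilon$.

For one knapsack, Malaguti et al. (2019) and Kovalev (2022) give FPTASs for non-negative non-decreasing profits. Kovalev also proves that, without monotonicity, no approximation ratio is achievable even for $n=1$, unless $\mathcal P=\mathcal{NP}$. For indivisible items and many knapsacks, Chekuri and Khanna (2005) give a PTAS, and Jansen (2012) gives an EPTAS with running time $2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}+|I|^{O(1)}$. Fairstein et al. (2021) obtain a randomized PTAS for the multiple-choice multiple knapsack problem. That problem corresponds to step functions for which only fractions above $1/2$ are profitable, so that each item yields at most one part.

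Bin packing with item fragmentation is studied by Shachnai et al. (2008) and Casazza and Ceselli (2014). For the problem above, Mencarelli et al. (2016) and D'Ambrosio et al. (2018) develop heuristics and relaxations. A constant ratio follows, after discretization, from the results of Bansal et al. (2012) on column-sparse packing programs. No approximation scheme appears to be known. The difficulty is that every item, as well as every knapsack, carries a knapsack constraint with a non-concave objective.

In the next section, it is proved that MFKPP has no EPTAS under the Gap Exponential Time Hypothesis, even for non-decreasing step functions. Section 3 presents a deterministic PTAS under Assumption A. It also shows that, for MFKPP with fractions on a grid, the single-item difficulty found by Kovalev (2022) is the only obstacle to a PTAS.

## 2 Non-approximability

The Exponential Time Hypothesis (ETH) of Impagliazzo et al. (2001) states that, for some $c>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{cv})$. Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) states the same for distinguishing satisfiable formulas with $O(v)$ clauses from those in which every assignment violates a certain constant fraction of the clauses.

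The following known consequences are used. There are constants $\Delta\ge2$ and $\alpha,c_1,c_2>0$ such that computing the minimum size of a vertex cover to within $\alpha n$, in graphs with $n$ vertices and maximum degree at most $\Delta$,

- is NP-hard,
- is impossible in time $2^{O(n/\log^{c_1}n)}$ under ETH,
- is impossible in time $O(2^{c_2n})$ under Gap-ETH.

They follow from the linear-size reductions of Papadimitriou and Yannakakis (1991). The first two also use the quasi-linear PCP theorem of Dinur (2007), and the second uses the sparsification lemma of Impagliazzo et al. (2001).

**Theorem 1** *Consider MFKPP with non-negative non-decreasing step functions $F_j$, each having at most $\Delta+2$ steps. Under Gap-ETH, it has no PTAS with running time $g(\varepsilon)|I|^{o(1/\varepsilon)}$ for any function $g$. Under ETH, it has no PTAS with running time $2^{(1/\varepsilon)^{O(1)}}|I|^{O(1)}$.*

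**Proof** Take a graph with vertex set $N$, edges $e=1,\dots,q$, where $q\ge2$, and maximum degree at most $\Delta$. Let $v^*$ be the minimum size of its vertex cover. For an integer $\kappa\ge1$, put

$$c=\frac1{\kappa+1},\quad m_1=\frac{2n^2}{c},\quad m_{e+1}=\Big\lceil\Big(1+\frac1\kappa\Big)m_e\Big\rceil,\quad s_e=2q-e,\quad B=2q\sum_{e=1}^q m_e .$$

Introduce $m_e$ knapsacks of capacity $s_e$ for each edge $e$, and $n$ *big* knapsacks of capacity $B$. Each vertex $j$ becomes an item with $w_j=p_j=B+1$. A part of this item of size $y=w_jx$ earns

- $\max\{1/m_e\mid j\in e,\ s_e\le y\}$ if $y<B$, where the maximum of the empty set is zero,
- $c$ if $B\le y<B+1$,
- $p_j$ if $y=B+1$.

This function is non-decreasing and does not exceed $y=p_jx$. Hence the penalty is non-negative.

Let $V$ be a minimum vertex cover. Put a part of size $B$ of each item outside $V$ into its own big knapsack. Fill all knapsacks of edge $e$ with parts of size $s_e$ of an endpoint in $V$. This is feasible by the choice of $B$, and it earns $\Pi_0=q+c(n-v^*)$.

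Conversely, take any feasible solution, and let $V$ consist of the items that have no part of size $B$. No part is larger than $B$, and the parts of size $B$ earn $c(n-|V|)$. The other parts in big knapsacks earn at most $n^2/m_1=c/2$. An item outside $V$ earns nothing elsewhere, because its remaining size is $1<q$.

Every profitable part has size at least $q$, so a knapsack of edge $e$ holds at most one. That part earns $1/m_{e'}$ for an edge $e'\ge e$ incident to a vertex of $V$. Therefore the knapsacks of $e$ earn at most 1 in total, and at most $\kappa/(\kappa+1)=1-c$ if $V$ does not cover $e$. If $u$ edges are uncovered, then $|V|+u\ge v^*$, and the profit is at most $q-cu+c(n-|V|)+c/2$. Thus

$$\Pi_0\le F^*\le \Pi_0+c/2 .$$

Set $\varepsilon=\alpha c/\Delta$ and suppose that $(1-\varepsilon)F^*\le\Pi\le F^*$. Since $\Pi_0\le q+n\le\Delta n$,

$$v^*-\tfrac12\le n+(q-\Pi)/c\le v^*+\alpha n .$$

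Further, $m_{e+1}\le(1+2/\kappa)m_e$. The instance therefore has length $(n\kappa)^{O(1)}\exp(\Delta n/\kappa)$ and can be constructed in such time.

Given a scheme of the first kind, take $\kappa$ to be a sufficiently large constant. Then $v^*$ is estimated to within $\alpha n$ in time $O(2^{c_2n})$, contrary to Gap-ETH. Given a scheme of the second kind, take $\kappa=\lceil\log^{c_1}n\rceil$. The time is then $2^{O(n/\log^{c_1}n)}$, contrary to ETH. □

**Corollary 1** *Suppose that knapsacks of equal capacity are given by their multiplicity in binary. Then, for some fixed $\varepsilon>0$, approximating $F^*$ within the ratio $1-\varepsilon$ is NP-hard for the functions of Theorem 1.*

**Proof** With this encoding and $\kappa=1$, the above reduction is polynomial. □

## 3 Non-negative non-decreasing profit functions: PTAS

Consider the problem under Assumption A. The scheme enumerates polynomially many scenarios, solves a linear program for each, and rounds the solution.

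Several known tools are employed. Capacities are rounded in the manner of Fairstein et al. (2020), and vectors of profits are enumerated as in Chekuri and Khanna (2005). Large parts are packed by the fractional form (Fairstein et al. 2021) of linear grouping (Fernandez de la Vega and Lueker 1981). Separate treatment of the items with many large parts is familiar from scheduling with bag constraints (Das and Wiese 2017; Grage et al. 2019).

After the rounding, $O(\log m)$ distinct capacities remain for fixed $\varepsilon$. For each of them, the linear program must know how much space is reserved for small parts and which items supply many large parts. Guessing this directly takes time $|I|^{\Theta(\log m)}$. The main new ingredients, Steps 2 and 3 below, reduce this to polynomial time.

Assume that $1/\varepsilon\ge100$ is an integer. A ratio $1-O(\varepsilon)$ will be obtained, which suffices after rescaling $\varepsilon$. Constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$.

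**Rounded problem.** Let $L$ be the largest profit of a single part that fits into knapsack 1. Then $L\le F^*\le nmL$, and it can be assumed that $L>0$. The *levels* are the numbers $D_l=\varepsilon L(1+\varepsilon)^l/(nm)$, $l=0,1,\dots$, that do not exceed $L$. For each item $j$ and each level $D_l\le F_j(1)$, introduce an *option* $e=(j,l)$ with *profit*, *amount* and *size*

$$p(e)=D_l,\qquad a(e)=\min\{x\mid F_j(x)\ge D_l\},\qquad s(e)=G_j(a(e)).$$

All three are positive and non-decreasing in $l$. A *piece* is a copy of an option. A *packing* assigns pieces to knapsacks so that

- the capacities are respected,
- no knapsack holds two pieces of one item,
- the amounts of the pieces of each item sum to at most 1.

Every packing gives a feasible solution of at least the same profit. Conversely, round every part of an optimal solution down to an option, and delete the parts that earn less than $D_0$. This gives a packing of profit at least $(1-2\varepsilon)F^*$.

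**Constants.** Let $\Gamma=1+2\varepsilon^{-2}$, $\bar K=\Gamma^{1/\varepsilon}$ and $\mathcal K=\{\Gamma,\Gamma^2,\dots,\bar K\}$. For $K\in\mathcal K$, define

$$\delta=\frac{\varepsilon^2}{K},\quad Q=\frac K\varepsilon,\quad\gamma=\frac{\varepsilon^2}{K^2},\quad\Phi=1+\frac K\gamma,\quad\tau=\frac\varepsilon\Phi,\quad\beta=\frac{\varepsilon\tau^2}{12K(\Phi Q+1)},$$

$$\Lambda=1+\Big\lfloor\log_{1+\varepsilon}\frac{2K}{\varepsilon\beta}\Big\rfloor,\qquad R=(2+\varepsilon^{-4})\Big\lceil2+\log_{1+\varepsilon}\frac1{\varepsilon^4\delta}\Big\rceil .$$

Note that $\delta\le\varepsilon^4$, $\tau\le\gamma$, and $1/\beta$ is an integer multiple of $1/\varepsilon$. Fix an integer $M=M(\varepsilon)$ such that, for every $K\in\mathcal K$, the number $\varepsilon M/R$ is a multiple of $2\Lambda/\beta$ and is at least $((\Phi Q+1)^K+\bar K)/\varepsilon$.

**Blocks.** Call the first $M/\varepsilon$ knapsacks *single*. Divide the following ones into stages $g=0,1,\dots$, where stage $g$ consists of $2/\varepsilon$ *blocks* of $2^gM$ consecutive knapsacks each. Append dummy knapsacks so that there is at least one stage and the last stage is complete. Their common capacity is positive and smaller than $W_m$ and than every size $s(e)$.

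There are $T=O_\varepsilon(\log(m+1))$ blocks. Let $m_t$ be the number of knapsacks in block $t$, and let $C_t$ be their largest capacity. A *relaxed packing* is a packing into the single knapsacks and, for each $t$, at most $(1+13\varepsilon)m_t$ knapsacks of capacity $C_t$.

**Lemma 1** *A relaxed packing of profit $\Pi$ can be converted in polynomial time into a feasible solution of value at least $(1-\varepsilon)\Pi/(1+13\varepsilon)$. In particular, $\Pi\le2F^*$.*

**Proof** In each block, keep the $m_t$ most profitable knapsacks. Then discard the $M$ least profitable single knapsacks and the $2^{g+1}M$ least profitable knapsacks of each stage $g$. Each of these is an $\varepsilon$-fraction. Move the remaining contents, in their order, to the original knapsacks $1,2,\dots$. A content from stage $g$ advances by at least $2^gM$ positions. It therefore lands before the beginning of its block $t$, where the capacity is at least $C_t$. The content of a single knapsack does not move to a smaller knapsack. □

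The next lemma collects three elementary facts. The word "weight" in it stands for either size or amount. Part (c) is the bag-LPT rule of Grage et al. (2019).

**Lemma 2**

*(a) Let lists of pieces be given, each sorted by non-increasing weight and each with an upper bound on its total weight. For some $K\in\mathcal K$, deleting positions $K+1,\dots,\Gamma K$ from all lists loses at most an $\varepsilon$-fraction of the profit. Call the first $K$ positions of a list its head and the remaining pieces its tail. If $\rho$ is the bound minus the weight of the head, then each tail piece weighs at most $\varepsilon^2\rho/(2K)$.*

*(b) Suppose that pieces weigh at most $\varepsilon r$ each and at most $(1+c\varepsilon)r$ in total. Their total weight can be reduced to at most $r$ with a loss of at most a $(c+1)\varepsilon$-fraction of their profit.*

*(c) Suppose that pieces have size at most $s$ each and $S$ in total, and that each item has at most $b$ of them. They can be divided into $b$ bundles of size at most $S/b+s$, none of which contains two pieces of one item.*

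**Proof** (a) The $1/\varepsilon$ ranges of positions are disjoint, so one of them carries at most an $\varepsilon$-fraction of the profit. A tail piece is no heavier than any of the $(\Gamma-1)K$ deleted pieces of its list, which weigh at most $\rho$ together.

(b) Delete pieces in non-decreasing order of profit per unit weight while the total exceeds $r$. The deleted weight is at most $(c+1)\varepsilon r$.

(c) Process the items one at a time. Pad the pieces of the current item with zeros to $b$ pieces, and give larger pieces to lighter bundles. The difference between any two bundles remains at most $s$. □

**Structure of a near-optimal packing.** Start from the packing of profit at least $(1-2\varepsilon)F^*$, viewed as a relaxed packing with $m_t$ knapsacks in block $t$. It is modified in four steps. Each step keeps it a relaxed packing and loses $O(\varepsilon F^*)$.

*Step 1: large and small pieces.* Apply Lemma 2(a) to the contents of the knapsacks, with sizes as weights and capacities as bounds. This fixes $K$. Call the head pieces *large* and the tail pieces *small*. The *room* $\rho$ of a knapsack is its capacity minus the size of its large pieces. Its small pieces have size at most $\rho$ in total and at most $\delta\rho/2$ each.

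A knapsack of capacity $C$ is said to have *reserve* $r$ if

- it has at most $K$ large pieces, of total size at most $C-r$, and
- its small pieces have size at most $r$ in total and at most $\delta r$ each.

A reserve remains valid when a piece is deleted, or is replaced by a piece of no greater size with the same label.

*Step 2: few reserves.* The following lemma is proved at the end of this section.

**Lemma 3** *From $K$ and the instance alone, sets $\mathcal R_t\subseteq[0,C_t]$ with $|\mathcal R_t|\le R$, $t=1,\dots,T$, can be computed in polynomial time such that the following holds. The packing of Step 1 can be modified, with loss $O(\varepsilon F^*)$ and with $6\varepsilon m_t$ additional knapsacks in each block $t$, so that every knapsack of block $t$ has a reserve in $\mathcal R_t$. The single knapsacks are unchanged.*

Fix such a reserve for each knapsack of each block. For $r\in\mathcal R_t$, the *group* $\sigma=(t,r)$ consists of the knapsacks of block $t$ with reserve $r$. Write $C_\sigma=C_t$ and $r_\sigma=r$. There are $k\le RT$ groups.

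Add empty knapsacks so that the cardinality $m_\sigma$ of each group is a positive multiple of $\varepsilon m_t/R$. Block $t$ now has at most $(1+7\varepsilon)m_t$ knapsacks, and there are at most $(2R/\varepsilon)^k$ possible vectors $(m_\sigma)$. By the choice of $M$, the numbers $c_\sigma=\beta m_\sigma/(2\Lambda)$ and $\varepsilon m_\sigma$ are positive integers, and

$$\varepsilon m_\sigma\ge(\Phi Q+1)^K+\bar K. \tag{1}$$

*Step 3: items with many large pieces.* The aim is a set $H$ of $O_\varepsilon(k)$ items such that

$$\text{each item outside } H \text{ has at most } \beta m_\sigma \text{ large pieces in each group } \sigma. \tag{2}$$

Choose $U\in\{L,2L,4L,\dots\}$ with $F^*\le U\le2F^*$. Let $P_\sigma$ be the least positive multiple of $U/k$ that is at least the profit of the large pieces in $\sigma$. Then $\sum_\sigma P_\sigma\le3U$, so there are at most $2^{3k}$ possible vectors $(P_\sigma)$ for a given $U$.

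In each group $\sigma$, delete the large pieces of profit below $\varepsilon P_\sigma/(Km_\sigma)$. The total loss is at most $3\varepsilon U$. Fewer than $\beta m_\sigma/2$ large pieces of $\sigma$ have profit above $2P_\sigma/(\beta m_\sigma)$. At most $\Lambda$ levels lie between these two thresholds. Call them *medium* for $\sigma$.

Let $J=4K\Lambda/\beta$. Start with $H=\emptyset$ and process, in a fixed order, all pairs $(\sigma,l)$ with $l$ medium for $\sigma$. An item is *eligible* if it is not yet in $H$ and has an option $(j,l)$ with $c_\sigma a(j,l)\le1$. Let $H_{\sigma l}$ consist of the $J/\varepsilon$ eligible items with the smallest sizes $s(j,l)$, or of all eligible items if there are fewer. Add $H_{\sigma l}$ to $H$. The final set has $|H|=O_\varepsilon(k)$ and is computed from $K$, $(m_\sigma)$ and $(P_\sigma)$ alone.

In every set $H_{\sigma l}$ of full cardinality $J/\varepsilon$, take the $J$ items that earn least in the whole current packing, and delete all their pieces. Call these items *released*. The sets $H_{\sigma l}$ are disjoint, so at most an $\varepsilon$-fraction of the profit is lost.

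Suppose that $j\notin H$ has more than $c_\sigma$ large pieces of a medium level $l$ in $\sigma$. Then $j$ was eligible for $(\sigma,l)$. Hence $H_{\sigma l}$ is full, and $s(j',l)\le s(j,l)$ for all $j'\in H_{\sigma l}$. Divide these pieces of $j$ into as few batches of at most $c_\sigma$ pieces as possible. For a fixed pair $(\sigma,l)$, all such items $j$ together give at most $2Km_\sigma/c_\sigma=J$ batches.

Assign a different released item $j'\in H_{\sigma l}$ to each batch, and replace the pieces of the batch by copies of $(j',l)$. These copies lie in different knapsacks, their total amount is at most 1, and they earn the same profit. Now (2) holds, because $\Lambda c_\sigma+\beta m_\sigma/2=\beta m_\sigma$.

*Step 4: patterns.* A *pattern* $h$ of item $j$ specifies at most one piece of $j$ for each single knapsack, and a list of at most $\bar K$ further pieces of $j$. The latter are called *head pieces*, and their locations are not specified. The total amount of a pattern must be at most 1. Let $b(h)$ be 1 minus this amount. Each item has polynomially many patterns.

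For each item, list its pieces in the blocks. Apply Lemma 2(a) to these lists, with amounts as weights and with the amount not used in single knapsacks as the bound. The element of $\mathcal K$ obtained here may differ from $K$. Each item now has a pattern $h$ and some *tail pieces*, whose amounts are at most $b(h)$ in total and at most $\varepsilon^4b(h)$ each.

If $H\ne\emptyset$, the patterns of its items have $n_H=|H|(\bar K+M/\varepsilon)$ positions in total. Let $\omega=\varepsilon U/n_H$. Replace a piece of profit $p$ in such a position by the lowest option of the same item with profit at least $\omega\lfloor p/\omega\rfloor$, or delete it if $p<\omega$. The loss is at most $\varepsilon U$, and all previous properties are preserved. The new patterns $h_j$, $j\in H$, are determined by $n_H$ non-negative integers with sum at most $2U/\omega=2n_H/\varepsilon$. There are $2^{O_\varepsilon(k)}$ possibilities for them.

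Finally, let $A_i$ be the set of large pieces in the single knapsack $i$, and let $r_i\ge0$ be its current room. The room has not decreased since Step 1, so $r_i$ is a reserve.

A *scenario* consists of $K$, $(m_\sigma)$, $H$, $(h_j)_{j\in H}$ and $(A_i)$. Since $k=O_\varepsilon(\log(m+1))$, the above counts show that a list containing the scenario of the final packing can be generated in polynomial time.

**Linear program.** Fix a scenario. A pattern $h$ of item $j$ is *admissible* if $h=h_j$ in the case $j\in H$, and if the following holds for each single knapsack $i$:

- if $A_i$ contains a piece of $j$, then $h$ puts this piece into $i$;
- otherwise, $h$ puts into $i$ nothing or a small piece of size at most $\delta r_i$.

Only admissible patterns are used below. Let $s_i(h)$ be the size of the small piece that $h$ puts into $i$, or zero if there is none. Let $p(h)$ be the profit of $h$ in the single knapsacks.

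Each group $\sigma$ has two *destinations*: $\sigma^+$ for large pieces and $\sigma^-$ for small pieces. Only options of size at most $\delta r_\sigma$ may be sent to $\sigma^-$. A *configuration* of $\sigma$ is a set of at most $K$ options of different items with total size at most $C_\sigma-r_\sigma$. The non-negative variables are as follows:

- $y_h$ selects pattern $h$;
- $u_{hod}$ sends head piece $o$ of $h$ to destination $d$;
- $v_{hed}$ counts the tail copies of option $e$ sent to $d$, where $e$ belongs to the item of $h$ and $a(e)\le\varepsilon^4b(h)$;
- $x_{\sigma A}$ counts the knapsacks of $\sigma$ with configuration $A$.

Let $z_{hed}$ denote $v_{hed}$ plus the sum of $u_{hod}$ over the head pieces $o$ that are copies of $e$. Absent variables are zero. Program LP is

$$\max\ \sum_hp(h)y_h+\sum_{h,e,d}p(e)z_{hed},\ \text{ subject to}$$

$$\sum_{h\text{ of item }j}y_h=1,\qquad\sum_du_{hod}\le y_h,\qquad\sum_{e,d}a(e)v_{hed}\le b(h)y_h, \tag{3}$$

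$$\sum_e(z_{he\sigma^+}+z_{he\sigma^-})\le m_\sigma y_h, \tag{4}$$

$$\sum_ez_{he\sigma^+}\le\beta m_\sigma y_h\quad\text{if the item of } h \text{ is not in } H, \tag{5}$$

$$\sum_{h,e}s(e)z_{he\sigma^-}\le m_\sigma r_\sigma,\qquad\sum_hs_i(h)y_h\le r_i, \tag{6}$$

$$\sum_Ax_{\sigma A}=m_\sigma,\qquad\sum_{A\ni e}x_{\sigma A}=\sum_hz_{he\sigma^+}, \tag{7}$$

for all values of the free indices. It has polynomial size.

**Remark 1** The packing obtained in Steps 1–4 defines an integer solution of LP for its scenario. The optimal value of LP for that scenario is therefore at least $(1-O(\varepsilon))F^*$.

**Rounding.** Fix a feasible solution of LP with value $\Pi$. Its large pieces are first classified, separately for each group $\sigma$.

Give mass $x_{\sigma A}$ to each pair $(A,e)$ with $e\in A$ and $x_{\sigma A}>0$. The total mass is at most $Km_\sigma$. Let $\varphi_j$ be the mass of the pairs whose option belongs to item $j$. Call $j$ *frequent* if $\varphi_j>\gamma m_\sigma$. Each frequent item forms a *family*, and all other items together form one more. There are at most $\Phi$ families.

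For a family $f$ of mass $\varphi_f>0$, sort its pairs by non-increasing size $s(e)$ and cut them into $Q$ *classes* of mass $\varphi_f/Q$. If a cut falls inside a pair, split its configuration into two copies that share its mass. For $q<Q$, let $\theta_{fq}$ be the smallest size in class $q$, and put $\theta_{fQ}=0$. The pairs of $f$ with size above $\theta_{fq}$ have mass at most $q\varphi_f/Q$.

Pieces are now generated at random. Each item independently chooses a pattern $h$ with probability $y_h$ and places the corresponding pieces in the single knapsacks. It then performs the following independent trials.

- For each head piece $o$, one trial sends it to $d$ with probability $u_{hod}/y_h$.
- For each group $\sigma$, there are $m_\sigma$ trials. Each sends a tail copy of $e$ to $d\in\{\sigma^+,\sigma^-\}$ with probability $v_{hed}/(m_\sigma y_h)$.

A trial produces at most one piece, and the probabilities are valid by (3) and (4). The expected profit is $\Pi$. By (1), an item sends at most $m_\sigma+\bar K\le(1+\varepsilon)m_\sigma$ pieces to $\sigma$.

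The generated pieces undergo five kinds of tests.

- (T1) For each family $f$ of $\sigma$ and each $q=1,\dots,Q$, at most $q\varphi_f/Q+\tau m_\sigma$ pieces of $f$ sent to $\sigma^+$ have size above $\theta_{fq}$.
- (T2) Item $j$ sends at most $\varphi_j+\tau m_\sigma$ pieces to $\sigma^+$.
- (T3) The pieces sent to $\sigma^-$ have total size at most $(1+\varepsilon)m_\sigma r_\sigma$.
- (T4) The small pieces in the single knapsack $i$ have total size at most $(1+\varepsilon)r_i$.
- (T5) The tail pieces of an item with pattern $h$ have total amount at most $(1+\varepsilon)b(h)$.

A piece of item $j$ sent to $\sigma$ is subject to (T1) and (T3) for $\sigma$, and to (T2) for $j$ and $\sigma$. If it is a tail piece, it is also subject to (T5) for $j$. A small piece in a single knapsack is subject to (T4) for that knapsack. A piece *survives* if all its tests are passed. The surviving pieces satisfy all of (T1)–(T5).

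**Lemma 4** *An outcome in which the surviving pieces have profit at least $(1-3\varepsilon)\Pi$ can be found deterministically in polynomial time.*

**Proof** Let $\xi$ be an event of positive probability that produces a particular piece. It states that an item $j_0$ chooses a given pattern and, unless the piece lies in a single knapsack, that one given trial has a given result. The items remain independent conditionally on $\xi$.

Each test of this piece has the form $X\le B_X+D_X$. The tolerance $D_X$ is $\tau m_\sigma$ in (T1) and (T2), and it is $\varepsilon m_\sigma r_\sigma$, $\varepsilon r_i$ and $\varepsilon b(h)$ in (T3), (T4) and (T5), respectively. A test with zero tolerance counts no pieces and is ignored. It will be shown that

$$\mathbb E[X\mid\xi]\le B_X+\frac{D_X}2\ \text{ for each test},\qquad\sum_X\frac{4\operatorname{Var}(X\mid\xi)}{D_X^2}\le3\varepsilon. \tag{8}$$

Write $X=\sum_jX_j$, where $X_j$ is the contribution of item $j$.

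In (T1) and (T2), $\mathbb EX\le B_X\le Km_\sigma$ by (7). Given the pattern, $X_j$ is a sum of independent 0-1 variables. If $j\in H$, the pattern is fixed and $\operatorname{Var}X_j\le\mathbb EX_j$. If $j\notin H$, the mean of $X_j$ given any pattern is at most $\beta m_\sigma$ by (5). Hence $\mathbb EX_j^2\le(1+\beta m_\sigma)\mathbb EX_j$. Since $\beta m_\sigma\ge1$, in both cases $\operatorname{Var}X_j\le2\beta m_\sigma\mathbb EX_j$.

Conditioning on $\xi$ affects only $X_{j_0}$. It raises its mean by at most $1+\beta m_\sigma\le\tau m_\sigma/2$, and its conditional variance is at most $m_\sigma$ by (4). Thus

$$\operatorname{Var}(X\mid\xi)\le2\beta Km_\sigma^2+m_\sigma\le3\beta Km_\sigma^2 .$$

There are at most $\Phi Q+1$ such tests. By the definition of $\beta$, they contribute at most $\varepsilon$ to the sum in (8).

In (T3), $\mathbb EX\le m_\sigma r_\sigma$ by (6), and always $X_j\le2\delta m_\sigma r_\sigma$. The conditional mean is therefore at most $(1+2\delta)m_\sigma r_\sigma$, and the conditional variance is at most $4\delta(m_\sigma r_\sigma)^2$. The contribution is at most $16\delta/\varepsilon^2\le\varepsilon$. Test (T4) is treated in the same way, with $r_i$ in place of $m_\sigma r_\sigma$.

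In (T5), given $h$, the variable $X$ is a sum of independent terms in $[0,\varepsilon^4b(h)]$ with mean at most $b(h)$, by (3). Its mean given $\xi$ is at most $(1+\varepsilon^4)b(h)$, and its variance is at most $\varepsilon^4b(h)^2$. The contribution is at most $4\varepsilon^2\le\varepsilon$. This proves (8).

Let $p_\xi$ be the profit of the piece and $\mathbf 1_\xi$ the indicator of $\xi$. Define

$$\Psi=\sum_\xi p_\xi\mathbf 1_\xi\Big(1-\sum_X\frac{4(X-\mathbb E[X\mid\xi])^2}{D_X^2}\Big),$$

where the inner sum runs over the tests of the piece. By (8), a failed test makes its term at least 1. Hence the surviving profit is always at least $\Psi$. Also by (8), $\mathbb E\Psi\ge(1-3\varepsilon)\Pi$.

Regard the trials of all patterns with $y_h>0$ as performed in advance. Then $\Psi$ is a polynomial of degree at most three in the indicators $\mathbf 1_\xi$, and each indicator depends on at most two of polynomially many independent variables. The expectation of $\Psi$, with any of these variables fixed, is thus computable in polynomial time. Fix the variables one at a time without decreasing it. □

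**Lemma 5** *Suppose that a collection of pieces generated for $\sigma$ satisfies (T1)–(T3). In polynomial time, it can be packed into $(1+5\varepsilon)m_\sigma$ knapsacks of capacity $C_\sigma$, with no two pieces of one item together, after deleting at most a $5\varepsilon$-fraction of its profit.*

**Proof** The large pieces are packed first. The *type* of a configuration copy is the multiset of the classes of its options. There are at most $(\Phi Q+1)^K$ types. For each type, round its total mass up and open that many knapsacks. By (1) and (7), at most $(1+\varepsilon)m_\sigma$ knapsacks are opened.

Each of them gets a slot of size $\theta_{fq}$ for each occurrence of class $(f,q)$ in its type. The slots of a knapsack have total size at most $C_\sigma-r_\sigma$. Class $(f,q)$ has at least $\lceil\varphi_f/Q\rceil$ slots.

Rank the large pieces of family $f$ by non-increasing size. For $q=1,\dots,Q-1$, assign to class $(f,q)$ the pieces whose rank lies in

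$$\big(\tau m_\sigma+q\varphi_f/Q,\ \ \tau m_\sigma+(q+1)\varphi_f/Q\big].$$

They are no more numerous than the slots, and by (T1) their sizes are at most $\theta_{fq}$. By (T1) for $q=Q$, only the ranks up to $\tau m_\sigma+\varphi_f/Q$ remain. Set those pieces aside. Over all families, there are at most $\Phi\tau m_\sigma+Km_\sigma/Q=2\varepsilon m_\sigma$ of them.

A knapsack has at most one slot of each frequent item, so the assigned pieces of frequent items can be placed arbitrarily in their classes. For the remaining family, visit the slots one at a time. Fill each slot, if possible, with an unplaced piece of its class whose item is not yet in that knapsack.

If some piece of a class remains unplaced, then a slot of that class was left empty. At that moment, all unplaced pieces of the class belonged to at most $K$ items. By (T2), each of these items has at most $2\gamma m_\sigma$ large pieces. Hence at most $2QK\gamma m_\sigma=2\varepsilon m_\sigma$ pieces remain unplaced in total, and they are also set aside.

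Give every piece set aside its own knapsack. Its size is at most $C_\sigma-r_\sigma$ by (7). Add empty knapsacks to obtain exactly $b=(1+5\varepsilon)m_\sigma$ knapsacks.

Now consider the small pieces. At most $Kb/(\varepsilon m_\sigma)\le2K/\varepsilon$ items have more than $\varepsilon m_\sigma$ large pieces. Each item has at most $b$ pieces in total, so the small pieces of such an item can be put into different knapsacks that do not yet contain it. This adds at most $(2K/\varepsilon)\delta r_\sigma=2\varepsilon r_\sigma$ to each knapsack.

By (T3) and Lemma 2(c), the other small pieces form $b$ bundles of size at most $(1+\varepsilon)r_\sigma$. Consider the $b$ cyclic assignments of bundles to knapsacks. A given small piece meets a large piece of its own item in at most $\varepsilon m_\sigma$ of them. In the best assignment, deleting all such small pieces therefore loses at most an $\varepsilon$-fraction of the profit.

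The small pieces in each knapsack now have total size at most $(1+3\varepsilon)r_\sigma$. Lemma 2(b) reduces it to at most $r_\sigma$ with a further loss of at most a $4\varepsilon$-fraction. □

The complete algorithm, denoted as $\mathcal A_\varepsilon$, is as follows. For every scenario in the list whose program LP is feasible, solve LP and apply Lemma 4. Use (T4), (T5) and Lemma 2(b) to reduce the small pieces of each single knapsack $i$ to size at most $r_i$, and the tail pieces of each item to amount at most $b(h)$. Pack the groups by Lemma 5. Since $(1+5\varepsilon)(1+7\varepsilon)\le1+13\varepsilon$, the result is a relaxed packing. Convert it by Lemma 1, and output the best solution over all scenarios.

Each operation is polynomial for fixed $\varepsilon$ and loses an $O(\varepsilon)$-fraction of the profit. Together with Remark 1, this gives the main result.

**Theorem 2** *Under Assumption A, the algorithms $\mathcal A_\varepsilon$ yield a deterministic PTAS for the multiple non-linear separable knapsack problem, and in particular for MFKPP, with any number of individually listed knapsacks of arbitrary capacities.*

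The exponent of the running time grows very rapidly with $1/\varepsilon$, and no practical efficiency is claimed. By Theorem 1, some growth is unavoidable under Gap-ETH. By Corollary 1, the knapsacks cannot be given by binary multiplicities unless $\mathcal P=\mathcal{NP}$.

**Corollary 2** *Let $\mathcal F$ be any class of items $(w_j,n_j,F_j)$, where $n_j$ is a positive integer in binary and $F_j$ is polynomially computable on the grid $\{0,1/n_j,\dots,1\}$ with $F_j(0)=0$. The functions may be negative and non-monotone. MFKPP with items from $\mathcal F$ and fractions restricted to their grids has a PTAS if and only if its case $n=m=1$ has a PTAS.*

**Proof** Only sufficiency needs a proof. For each grid point $y$, the single-item scheme returns a grid point $x_j(y)\le y$ with $F_j(x_j(y))\ge(1-\varepsilon)F_j(x)$ for all grid points $x\le y$. Let $y_j$ be the largest grid fraction of item $j$ that fits into knapsack 1, and put $L'=\max_jF_j(x_j(y_j))\le F^*$. If $L'=0$, then $F^*=0$. Otherwise, define the levels $D_l$ with $L'$ in place of $L$.

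For each level $D_l\le F_j(x_j(1))$, bisection finds a grid point $y$ with

$$F_j(x_j(y))\ge D_l>F_j(x_j(y-1/n_j)).$$

Put $a_{jl}=x_j(y)$. If a grid point $x$ satisfies $(1-\varepsilon)F_j(x)\ge D_l$, then $a_{jl}$ is defined and $x\ge y\ge a_{jl}$.

Let $F'_j(x)$ be the largest $D_l$ with $a_{jl}\le x$, or zero if there is none. These explicit step functions satisfy Assumption A. Every grid fraction $x$ that fits into knapsack 1 has $F'_j(x)\ge\frac{1-\varepsilon}{1+\varepsilon}F_j(x)-D_0$. The optimum for the functions $F'_j$ is therefore at least $(1-O(\varepsilon))F^*$. Apply Theorem 2 to them, delete the parts of value zero, and shrink each part of value $D_l$ to $a_{jl}$. Its true profit is then at least $D_l$. □

**Reserve selection procedure.** It remains to prove Lemma 3. Rooms can have many different orders of magnitude, and even a very narrow room can hold valuable pieces. The procedure uses the dual of an auxiliary linear program to identify a set of options of bounded total profit. All other small pieces in narrow rooms can be moved or exchanged. The sets $\mathcal R_t$ are then read off from these options.

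Call an option *$t$-fine* if $a(e)\le\varepsilon$ and $s(e)\le\delta C_t$. Let $E_j$ be the set of options of item $j$. With variables $z_{et}\ge0$ for the $t$-fine options, consider

$$\max\ \sum_{e,t}p(e)z_{et},\ \text{ subject to}$$

$$\sum_t\sum_{e\in E_j}a(e)z_{et}\le1,\qquad\sum_es(e)z_{et}\le\varepsilon m_tC_t,\qquad\sum_{e\in E_j}z_{et}\le\varepsilon m_t,$$

for all $j$ and $t$. Let $z^*$ be an optimal solution, $Z$ its value and $\pi_j$ the contribution of item $j$ to $Z$. Let $\lambda_j,\mu_t,\nu_{jt}\ge0$ be optimal dual values of the three kinds of constraints. Then

$$p(e)\le\lambda_ja(e)+\mu_ts(e)+\nu_{jt}\quad\text{for each } t\text{-fine } e\in E_j, \tag{9}$$

$$Z=\sum_j\lambda_j+\varepsilon\sum_t\mu_tm_tC_t+\varepsilon\sum_{j,t}m_t\nu_{jt}. \tag{10}$$

By complementary slackness, $\pi_j\ge\lambda_j\sum_t\sum_{e\in E_j}a(e)z^*_{et}=\lambda_j$.

*Claim.* For any $b_1,\dots,b_n\in[0,1]$, there are collections of $t$-fine pieces, one for each block $t$, with total profit at least $\sum_jb_j\pi_j-3\varepsilon Z$, such that

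- item $j$ uses amount at most $b_j$ in all collections together,
- collection $t$ has size at most $2\varepsilon m_tC_t$ and at most $2\varepsilon m_t$ pieces of each item.

The claim follows by the rounding argument of Beck and Fiala (1981). Divide each constraint by its right-hand side. Since $m_t\ge\varepsilon^{-2}$, the coefficients of each variable now sum to at most $3\varepsilon$. Multiply the variables of item $j$ in $z^*$ by $\max\{b_j-3\varepsilon,0\}$, and call the result $z^0$. Confine each variable between the floor and the ceiling of its value in $z^0$, and bound each left-hand side by its value at $z^0$.

Take an optimal vertex and freeze its integer variables. If $f>0$ variables are fractional, at least $f$ constraints other than the variable bounds are still present. In one of them, the coefficients of the fractional variables sum to at most $3\varepsilon$. Drop that constraint and repeat. The profit never decreases, and a dropped constraint is eventually exceeded by at most $3\varepsilon$. Variables that are zero in $z^0$ stay zero. The claim is proved.

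By Lemma 2(c), pieces of size at most $\delta C_t$ each and at most $3\varepsilon m_tC_t$ in total, with at most $3\varepsilon m_t$ pieces per item, fit into $6\varepsilon m_t$ knapsacks of capacity $C_t$. In particular, the claim with all $b_j=1$ gives a relaxed packing. Hence $(1-3\varepsilon)Z\le2F^*$, and $Z\le3F^*$.

Call an option $e\in E_j$ *$t$-critical* if $p(e)<\nu_{jt}/\varepsilon$. Let $\Omega_t$ be the total profit of the $t$-critical options. The levels form a geometric progression, so $\Omega_t\le2\varepsilon^{-2}\sum_j\nu_{jt}$. By (10),

$$\sum_tm_t\Omega_t\le2\varepsilon^{-3}Z. \tag{11}$$

*Construction of $\mathcal R_t$.* Sort the $t$-critical options by non-increasing ratio $p(e)/s(e)$. For $g=0,1,\dots,\varepsilon^{-4}$, let $B_g$ be the shortest prefix with profit at least $g\varepsilon^4\Omega_t$, and let $S_g$ be its size. Consider the intervals

$$[\varepsilon^2C_t,\ C_t]\qquad\text{and}\qquad[\varepsilon^4S_g,\ S_g/\delta],\quad g=0,1,\dots,\varepsilon^{-4}. \tag{12}$$

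For each such interval $[u,v]$, take $v$ and all numbers $u(1+\varepsilon)^i\le v$, $i=0,1,\dots$. The set $\mathcal R_t$ consists of those that do not exceed $C_t$. It contains $0$ and $C_t$, and $|\mathcal R_t|\le R$.

*Exchange of the non-critical pieces.* Call a knapsack of block $t$ *narrow* if its room is less than $\varepsilon^2C_t$. From each narrow knapsack, remove the small pieces that are not $t$-critical. The pieces removed from block $t$ have total size at most $\varepsilon^2m_tC_t$.

Keep the removed pieces of amount above $\varepsilon$ for repacking. Each item has fewer than $1/\varepsilon\le\varepsilon m_t$ of them. The other removed pieces are $t$-fine. Let $Y$ be their total profit over all blocks, and let $b_j$ be their total amount for item $j$. Each of them has $\nu_{jt}\le\varepsilon p(e)$, so (9) and (10) give

$$(1-\varepsilon)Y\le\sum_j\lambda_jb_j+\varepsilon^2\sum_t\mu_tm_tC_t\le\sum_j\pi_jb_j+\varepsilon Z .$$

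Replace these fine pieces by the collections of the claim. No item uses a greater amount than before, and the loss is at most $\varepsilon Y+4\varepsilon Z=O(\varepsilon F^*)$.

As noted above, collection $t$ and the pieces kept from block $t$ fit together into $6\varepsilon m_t$ new knapsacks. Label all their pieces small. The new knapsacks then have reserve $C_t\in\mathcal R_t$.

*Reserves of the old knapsacks.* Consider an old knapsack of block $t$ with room $\rho$. If $\rho$ lies in one of the intervals (12), choose $r\in\mathcal R_t$ with $\rho/(1+\varepsilon)\le r\le\rho$. Each small piece has size at most $\delta\rho/2\le\delta r$. Lemma 2(b) makes $r$ a reserve with a loss of at most a $2\varepsilon$-fraction of the profit of this knapsack.

Otherwise the knapsack is narrow, and its small pieces are distinct $t$-critical options. Let $g$ be the largest index with $S_g\le\rho$. Since $\rho$ lies outside the intervals (12), $r=S_g/\delta$ is less than $\rho$ and belongs to $\mathcal R_t$. Delete all small pieces outside $B_g$. The remaining ones have total size at most $S_g=\delta r$, so $r$ is a reserve.

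If $g=\varepsilon^{-4}$, nothing is deleted. If $g<\varepsilon^{-4}$, then $\rho<S_{g+1}$, and hence $\rho<\varepsilon^4S_{g+1}$ by (12). Let $e^*$ be the last option of $B_{g+1}$. The options after $B_g$ and before $e^*$ have total profit at most $\varepsilon^4\Omega_t$. Each option from $e^*$ onwards has ratio at most $\Omega_t/S_{g+1}$, so those present in the knapsack earn at most $\rho\,\Omega_t/S_{g+1}\le\varepsilon^4\Omega_t$.

By (11), the loss over all such knapsacks is at most $2\varepsilon^4\sum_tm_t\Omega_t\le4\varepsilon Z=O(\varepsilon F^*)$. This completes the proof of Lemma 3. □
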